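\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\1}{\mathbf{1}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\SDP}{\mathrm{SDP}}

\title{On the rank-two approach to synchronization and\\ community detection: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Semidefinite relaxations are often solved in practice by a local search over matrices of small rank. Bandeira, Boumal and Voroninski proved that rank two is enough for $\ZZ_2$ synchronization and community detection: under moderate noise, every second-order critical point is the planted solution. We give a half-page proof of their theorem under a weaker hypothesis. It uses two derivatives of the cost and the fact that $|u^2-mu|=|u-m|$ when $|u|=1$. The same computation yields their partial recovery guarantees and the optimal threshold for Gaussian noise.
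\end{abstract}

\section{Introduction}

Several estimation problems ask for a vector of signs $z\in\{\pm1\}^n$, given a symmetric matrix $A=zz^T+N$ in which $N$ is noise. Maximizing $x^TAx$ over sign vectors is hard in general, and the semidefinite relaxation of that problem has about $n^2/2$ variables. A cheaper option, due to \citet{BMZ} and \citet{BM}, replaces each sign by a point on a circle and runs a local method. The resulting problem is not convex, so one needs a reason to trust its critical points.

\citet{BBV} supplied the first such reason. Their main theorem states that, if $\|N\|$ and $\|Nz\|_\infty$ are small enough, every second-order critical point recovers $z$ exactly. The proof goes through eight lemmas. It shows that a critical point correlates weakly with $z$, then strongly, then bounds the noise row by row, deduces that the point has rank one, and identifies it with a dual certificate.

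Later work changed the method and improved the conclusion. \citet{Ling23} and \citet{MABB} reached the right order of noise, but with rank at least four. \citet{REW} showed that rank $r\ge2$ suffices when a certain Laplacian has condition number less than $r$. They construct a two-parameter dual certificate and check that it meets a semidefiniteness constraint and a trace constraint. \citet{McRae} shortened that proof and allowed a diagonal preconditioner. With a separate estimate for the condition number of a normalized Laplacian, he obtained the optimal exact recovery thresholds at rank two. His is the simplest earlier route that we know. \citet{Ling26} extends the certificate method to orthogonal groups.

This paper gives a more direct argument. Take $z=\1$, write the $n$ points on the circle as a complex vector $u$, and let $\En$ be the quadratic form of the Laplacian of $A$. The second-order condition gives $\En(u^2)\ge2\En(u)$, where $u^2$ is the entrywise square. The first-order condition makes $u^2$ and $u$ orthogonal for $\En$. Therefore, for every scalar $m$,
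\[
\En(u^2-mu)\ \ge\ (2+|m|^2)\,\En(u-m\1).
\]
The two vectors in this inequality have entries of the same modulus. When $m$ is the mean of $u$ and the noise is small, this forces $u=m\1$.

The complete proof of exact recovery is Lemma~\ref{lem:square}, Lemma~\ref{lem:degree} and Theorem~\ref{thm:main}. It quotes no outside result. It needs no preliminary correlation bound, rank argument, certificate or condition number estimate.

The directions in which we test optimality are not new. The second-order test is that of \citet{BBV}, and its complex form is standard for Kuramoto oscillators \citep{KST,LZ}. The first-order test is, in other notation, the correction term in the certificate of \citet{REW}. Splitting a critical point into its mean and a remainder appears in \citet{MABB}. Our contribution is to combine the two tests through the factorization $u^2-mu=u\circ(u-m\1)$, which turns the remaining estimate into an equality of moduli. We have not seen this step elsewhere, although our comparison with \citet{McRae} concerns the structure of his argument and is not a line-by-line one. Appendix~\ref{app:rank} shows that the same idea proves his general landscape theorem, in every rank, in a few lines.

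\subsection*{Notation}

We write $\|M\|$ for the operator norm of a matrix, $v^*$ for the conjugate transpose of a vector, $\1$ for the all-ones vector and $\circ$ for the entrywise product. For symmetric $M$, $\SDP(M)$ is the maximum of $\Tr(MX)$ over real $X\succeq0$ with unit diagonal. An event holds with high probability if its probability tends to $1$ as $n\to\infty$.

\section{The $\ZZ_2$ Synchronization problem}

In the Gaussian model, one observes
\begin{equation}\label{eq:model}
Y=zz^T+\sigma W,\qquad \sigma=\frac{\sqrt n}{\lambda},
\end{equation}
where $W$ is symmetric, with zero diagonal and independent standard Gaussian entries above the diagonal. The parameter $\lambda$ is the signal-to-noise ratio. The threshold for recovering $\pm z$ exactly, by any method, is $\lambda\sim\sqrt{2\log n}$, and the semidefinite relaxation attains it \citep{Ban}.

\subsection{The Burer--Monteiro approach in rank two}

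For a real symmetric cost matrix $A$, consider
\begin{equation}\label{eq:P}
\max_{Q\in\RR^{n\times2}}\ \Tr(Q^TAQ)\quad\text{s.t.}\quad\text{each row of $Q$ has norm $1$.}
\end{equation}
With rows $(\cos\theta_j,\sin\theta_j)$, the cost is $f(\theta)=\sum_{j,k}A_{jk}\cos(\theta_j-\theta_k)$. We call $Q$ a \emph{second-order critical point} if $\nabla f(\theta)=0$ and $\nabla^2f(\theta)\preceq0$. The map $\theta\mapsto Q$ is a local isometry, so these are the Riemannian conditions used by \citet{BBV}. Every local maximum satisfies them.

The next two statements follow from the deterministic results of Section~\ref{sec:proofs}, applied with $A=Y$ and $N=\sigma W$.

\begin{theorem}\label{thm:Z2partial}
Fix $\kappa>8$. In model~\eqref{eq:model}, with high probability, every second-order critical point $Q$ of~\eqref{eq:P} satisfies
\[
\frac1n\|Q^Tz\|_2\ \ge\ \frac{\lambda^2-\kappa^2}{\lambda^2+\kappa^2}\ \ge\ 1-\frac{\kappa}{\lambda}.
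\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:wigner}, $4\|N\|/n\le\kappa/\lambda$ with high probability. Lemma~\ref{lem:partial} then gives the first inequality. The second follows from $\lambda^2+\kappa^2\ge2\lambda\kappa$.
\end{proof}

For fixed $\lambda>8$, any $\kappa\in(8,\lambda)$ gives a positive correlation, while $\kappa=16$ gives the bound $1-16/\lambda$. Thus Theorems~1 and~3 of \citet{BBV} both follow.

\begin{theorem}\label{thm:Z2exact}
In model~\eqref{eq:model}, suppose that $\lambda\ge\sqrt{2\log n}+7$. With high probability, every second-order critical point $Q$ of~\eqref{eq:P} is a global maximum and satisfies $QQ^T=zz^T$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:wigner}, with high probability,
\[
\|Nz\|_\infty+3\|N\|<\frac n\lambda\left(\sqrt{2\log n}+7\right)\le n.
\]
Hence Theorem~\ref{thm:main} applies.
\end{proof}

Since $\sqrt{\log n}\le n^{1/3}$, the hypothesis holds whenever $\lambda\ge9n^{1/3}$. This proves Theorem~4 of \citet{BBV}. That rank two reaches the threshold $\sqrt{2\log n}$ was first shown by \citet{McRae}.

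\subsection{Community detection with two communities}

Let $g\in\{\pm1\}^n$ satisfy $g^T\1=0$, and let $p>q$. In the Stochastic Block Model, the adjacency matrix $G$ is symmetric, with independent Bernoulli entries on and above the diagonal. Their mean is $p$ if $g_j=g_k$ and $q$ otherwise. Set
\[
d=\frac{n(p+q)}2,\qquad \alpha=\frac{p-q}2,\qquad \tilde\lambda=\frac{n\alpha}{\sqrt d}=\frac{(p-q)\sqrt n}{\sqrt{2(p+q)}},\qquad Z=G-\EE G.
\]
The cost matrix in~\eqref{eq:P} is now $G-\frac{p+q}2\1\1^T=\alpha gg^T+Z$. Dividing by $\alpha$ does not change the second-order critical points, so we may take $A=gg^T+N$ with $N=Z/\alpha$.

\begin{theorem}\label{thm:SBMpartial}
For every $\delta>0$ there are $d_0,\varepsilon>0$ with the following property. Let $p=a/n$ and $q=b/n$, with $a,b$ fixed, $d>d_0$ and $\tilde\lambda>8+\delta$. With high probability, every second-order critical point $Q$ satisfies $\frac1n\|Q^Tg\|_2\ge\varepsilon$.
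\end{theorem}
\begin{proof}
We have $a=d+\tilde\lambda\sqrt d>d_0$. For large $d_0$, Lemma~\ref{lem:sparse} gives, with high probability,
\[
\frac{\SDP(\pm N)}{n^2}\le\Big(2+\frac\delta8\Big)\frac{\sqrt a}{\tilde\lambda\sqrt d}
\le\Big(2+\frac\delta8\Big)\sqrt{\frac1{(8+\delta)^2}+\frac1{8\sqrt{d_0}}}.
\]
The right side is less than $1/4$ once $d_0$ is large enough. Apply Lemma~\ref{lem:weak}.
\end{proof}

\begin{theorem}\label{thm:SBMexact}
If $\tilde\lambda>8\sqrt{\log n}$, then with high probability every second-order critical point $Q$ satisfies $QQ^T=gg^T$.
\end{theorem}
\begin{proof}
Since $n\alpha\le d$, we have $d\ge\tilde\lambda^2\ge\log n$. By Lemma~\ref{lem:bernstein}, with high probability, both $\|N\|$ and $\|Ng\|_\infty$ are at most $2n\sqrt{\log n}/\tilde\lambda<n/4$. Hence Theorem~\ref{thm:main} applies.
\end{proof}

These two statements imply Theorems~5 and~6 of \citet{BBV}. The latter assumes that $\tilde\lambda$ is at least a constant multiple of $n^{1/3}$.

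\section{Proof of the main results}\label{sec:proofs}

Everything in this section is deterministic. In the proofs we take $z=\1$. To reduce to that case, replace $A$ by $\diag(z)A\,\diag(z)$, do the same to $N$, and replace $Q$ by $\diag(z)Q$. This only shifts some angles by $\pi$. It preserves criticality and the quantities $\|N\|$, $\SDP(\pm N)$, $z_j(Az)_j$ and $\|Q^Tz\|_2$.

\subsection{Optimality conditions}

Define
\[
D=\diag(A\1),\qquad L=D-A,\qquad \En(v)=v^*Lv\quad(v\in\CC^n).
\]
The matrix $L$ is real and symmetric, and $L\1=0$. Thus $\En(v)$ is real and does not change when a multiple of $\1$ is added to $v$. We do not assume $L\succeq0$. Represent $Q$ by the vector $u$ with entries $u_j=e^{i\theta_j}$, and write $u^2=u\circ u$. Since $f(\theta)=\Tr(D)-\En(u)$, problem~\eqref{eq:P} amounts to minimizing $\En(u)$.

\begin{lemma}\label{lem:square}
Let $u$ be a second-order critical point, let $m\in\CC$, and put $w=u-m\1$. Then
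\[
\En(u\circ w)\ \ge\ (2+|m|^2)\,\En(w).
\]
\end{lemma}
\begin{proof}
Write $c_{jk}=\cos(\theta_j-\theta_k)$, so that $\En(u)=\sum_{j,k}L_{jk}c_{jk}$ and $\En(u^2)=\sum_{j,k}L_{jk}(2c_{jk}^2-1)$. The second derivative of $\En(u)$, as $\theta$ moves in a direction $t\in\RR^n$, is
\[
-\sum_{j,k}L_{jk}c_{jk}(t_j-t_k)^2\ \ge\ 0.
\]
Add these inequalities for $t=\mathrm{Re}\,u$ and $t=\mathrm{Im}\,u$. Since $|u_j-u_k|^2=2-2c_{jk}$ and $\sum_{j,k}L_{jk}=0$, we get
\begin{equation}\label{eq:second}
\En(u^2)\ \ge\ 2\En(u).
\end{equation}
The derivative of $\En(u)$ in $\theta_j$ is $2\,\mathrm{Im}\big(\bar u_j(Lu)_j\big)$. It vanishes, so $\bar u_j(Lu)_j=u_j(L\bar u)_j$. Multiply by $\bar u_j$ and sum over $j$:
\begin{equation}\label{eq:first}
(u^2)^*Lu=\1^TL\bar u=0.
\end{equation}
Now $u\circ w=u^2-mu$, so \eqref{eq:first} and \eqref{eq:second} give
\[
\En(u\circ w)=\En(u^2)+|m|^2\En(u)\ \ge\ (2+|m|^2)\,\En(u)=(2+|m|^2)\,\En(w).\qedhere
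\]
\end{proof}

\begin{lemma}\label{lem:degree}
Let $A=\1\1^T+N$. Let $u$ be a second-order critical point, with mean $m=\frac1n\1^Tu$, and put $w=u-m\1$. Then
\[
w^*Dw\ \le\ 3\|N\|\,\|w\|_2^2.
\]
\end{lemma}
\begin{proof}
Put $v=u\circ w$. As $|v_j|=|w_j|$ for all $j$, we have $v^*Dv=w^*Dw$ and $\|v\|_2=\|w\|_2$. Also $v^*Av\ge v^*Nv$, and $w^*Aw=w^*Nw$ because $\1^Tw=0$. By Lemma~\ref{lem:square},
\[
(1+|m|^2)\,\En(w)\ \le\ \En(v)-\En(w)\ =\ w^*Aw-v^*Av\ \le\ 2\|N\|\,\|w\|_2^2.
\]
The right side is nonnegative, so it also bounds $\En(w)$. To conclude, use $w^*Dw=\En(w)+w^*Nw$.
\end{proof}

\subsection{Partial recovery}

The two lemmas here are not used for exact recovery. In both, $A=zz^T+N$, $Q$ is a second-order critical point of~\eqref{eq:P}, and $\rho=\frac1n\|Q^Tz\|_2$. In the notation of Lemma~\ref{lem:degree}, $\rho=|m|$.

\begin{lemma}\label{lem:partial}
With $\eta=\|N\|/n$, we have $\displaystyle\rho\ge\frac{1-16\eta^2}{1+16\eta^2}$.
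\end{lemma}
\begin{proof}
We may assume $\eta<1/4$ and $\rho<1$. Note that $\|w\|_2^2=n(1-\rho^2)$, $|w_j|\le1+\rho$ and $D_{jj}=n+(N\1)_j$. Lemma~\ref{lem:degree} and the Cauchy--Schwarz inequality give
\[
\frac n4\|w\|_2^2\ \le\ n(1-3\eta)\|w\|_2^2\ \le\ -\sum_j(N\1)_j|w_j|^2\ \le\ \eta n^{3/2}(1+\rho)\|w\|_2.
\]
Hence $\sqrt{1-\rho^2}\le4\eta(1+\rho)$. Squaring gives $1-\rho\le16\eta^2(1+\rho)$, which is the claim.
\end{proof}

For graphs of bounded average degree, $\|N\|$ is too large for this bound to be useful. In that case we keep the argument of \citet{BBV}, which needs only~\eqref{eq:second}.

\begin{lemma}\label{lem:weak}
With $s=\max\{\SDP(N),\SDP(-N)\}$, we have $\rho^2\ge\frac12-\frac{2s}{n^2}$.
\end{lemma}
\begin{proof}
Let $v\in\CC^n$ have entries of modulus one. Then $\mathrm{Re}(vv^*)$ is positive semidefinite with unit diagonal, so $|v^*Nv|\le s$. Moreover, $\En(v)=\1^TA\1-v^*Av$. Thus \eqref{eq:second} is the middle inequality in
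\[
2n^2\rho^2+2s\ \ge\ 2u^*Au\ \ge\ \1^TA\1+(u^2)^*A(u^2)\ \ge\ n^2-2s.\qedhere
\]
\end{proof}

\subsection{Exact recovery}

\begin{theorem}\label{thm:main}
Let $A=zz^T+N$, where $z\in\{\pm1\}^n$ and $N$ is real and symmetric. Suppose that
\begin{equation}\label{eq:cond}
\min_j\ z_j(Az)_j>3\|N\|,
\end{equation}
which holds in particular if $\|Nz\|_\infty+3\|N\|<n$. Then every second-order critical point $Q$ of~\eqref{eq:P} satisfies $QQ^T=zz^T$, has rank one, and is a global maximum.
\end{theorem}
\begin{proof}
With $z=\1$, condition~\eqref{eq:cond} says that $D_{jj}>3\|N\|$ for every $j$. Lemma~\ref{lem:degree} forces $w=0$. So the rows of $Q$ are all equal, and $QQ^T=\1\1^T$. A global maximum exists by compactness and is second-order critical. It therefore has this same Gram matrix, and hence the same cost as $Q$. Finally, the stated sufficient condition implies~\eqref{eq:cond} because $z_j(Az)_j=n+z_j(Nz)_j$.
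\end{proof}

The deterministic theorem of \citet[Section~3.2]{BBV} reaches this conclusion for $N=c\sqrt n\,\Delta$, where $\Delta$ has zero diagonal, $\|\Delta\|\le\gamma\sqrt n$, $\|\Delta z\|_\infty\le\gamma\sqrt{n\log n}$, and
\[
\gamma c\left(9+\sqrt{\log n}+4\sqrt{\gamma cn}\right)<1.
\]
Under those assumptions, $\|Nz\|_\infty+3\|N\|\le\gamma c\,(3+\sqrt{\log n})\,n<n$. So Theorem~\ref{thm:main} contains their theorem for every $n$. It only requires $\gamma c\,(3+\sqrt{\log n})<1$, which holds for instance when $\gamma c\le\frac15n^{-1/3}$.

\begin{remark}[Sharpness]
The constant $3$ in~\eqref{eq:cond} cannot be lowered. The square configuration from the study of oscillators \citep{KST} shows this. Take $n=4$, $z=\1$ and $A=\frac43(I+C)$, where $C$ is the adjacency matrix of the $4$-cycle. Then $A\1=4\cdot\1$ and $\|A-\1\1^T\|=\frac43$, so the two sides of~\eqref{eq:cond} are equal. At $\theta_j=j\pi/2$, the gradient and the Hessian of $f$ both vanish, yet $QQ^T\ne\1\1^T$.
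\end{remark}

\begin{thebibliography}{99}

\bibitem[Bai and Yin(1988)]{BY}
Z.~D. Bai and Y.~Q. Yin.
Necessary and sufficient conditions for almost sure convergence of the largest eigenvalue of a Wigner matrix.
\emph{Annals of Probability}, 16(4):1729--1741, 1988.

\bibitem[Bandeira(2018)]{Ban}
A.~S. Bandeira.
Random Laplacian matrices and convex relaxations.
\emph{Foundations of Computational Mathematics}, 18:345--379, 2018.

\bibitem[Bandeira et~al.(2016)]{BBV}
A.~S. Bandeira, N.~Boumal, and V.~Voroninski.
On the low-rank approach for semidefinite programs arising in synchronization and community detection.
In \emph{Conference on Learning Theory}, 2016. arXiv:1602.04426.

\bibitem[Burer and Monteiro(2003)]{BM}
S.~Burer and R.~D.~C. Monteiro.
A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization.
\emph{Mathematical Programming}, 95(2):329--357, 2003.

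\bibitem[Burer et~al.(2002)]{BMZ}
S.~Burer, R.~D.~C. Monteiro, and Y.~Zhang.
Rank-two relaxation heuristics for Max-Cut and other binary quadratic programs.
\emph{SIAM Journal on Optimization}, 12(2):503--521, 2002.

\bibitem[Kassabov et~al.(2021)]{KST}
M.~Kassabov, S.~H. Strogatz, and A.~Townsend.
Sufficiently dense Kuramoto networks are globally synchronizing.
arXiv:2105.11406, 2021.

\bibitem[Lepsveridze and Zhang(2026)]{LZ}
S.~Lepsveridze and S.~Zhang.
Graphs with connectivity $3/4-\varepsilon$ are globally synchronizing.
arXiv:2608.20010, 2026.

\bibitem[Ling(2023)]{Ling23}
S.~Ling.
Local geometry determines global landscape in low-rank factorization for synchronization.
arXiv:2311.18670, 2023.

\bibitem[Ling(2026)]{Ling26}
S.~Ling.
Improved global landscape guarantees for low-rank factorization in synchronization.
arXiv:2601.20292, 2026.

\bibitem[McRae(2025)]{McRae}
A.~D. McRae.
Benign landscapes for synchronization on spheres via normalized Laplacian matrices.
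arXiv:2503.18801, 2025.

\bibitem[McRae et~al.(2024)]{MABB}
A.~D. McRae, P.~Abdalla, A.~S. Bandeira, and N.~Boumal.
Nonconvex landscapes for $\mathbf{Z}_2$ synchronization and graph clustering are benign near exact recovery thresholds.
arXiv:2407.13407, 2024.

\bibitem[Montanari and Sen(2016)]{MS}
A.~Montanari and S.~Sen.
Semidefinite programs on sparse random graphs and their application to community detection.
In \emph{ACM Symposium on Theory of Computing}, 2016. arXiv:1504.05910.

\bibitem[Rakoto Endor and Waldspurger(2024)]{REW}
F.~Rakoto Endor and I.~Waldspurger.
Benign landscape for Burer--Monteiro factorizations of MaxCut-type semidefinite programs.
arXiv:2411.03103, 2024.

\bibitem[Tropp(2012)]{Tropp}
J.~A. Tropp.
User-friendly tail bounds for sums of random matrices.
\emph{Foundations of Computational Mathematics}, 12(4):389--434, 2012.

\end{thebibliography}

\appendix
\section{Some technical steps}

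\subsection{Bounds on the noise}

These estimates serve only to apply Section~\ref{sec:proofs} to the random models.

\begin{lemma}\label{lem:wigner}
Fix $\delta>0$. In model~\eqref{eq:model}, with high probability, $\|W\|\le(2+\delta)\sqrt n$ and $\|Wz\|_\infty\le\sqrt{2n\log n}$.
\end{lemma}
\begin{proof}
The first bound is the classical fact that $\|W\|/\sqrt n\to2$ in probability \citep{BY}. Each entry of $Wz$ is a centered Gaussian of variance $n-1$. A standard Gaussian exceeds $t$ in absolute value with probability at most $e^{-t^2/2}/t$. By a union bound, the second claim fails with probability at most $1/\sqrt{2\log n}$.
\end{proof}

\begin{lemma}\label{lem:bernstein}
In the Stochastic Block Model with $d\ge\log n$, both $\|Z\|$ and $\|Zg\|_\infty$ are at most $2\sqrt{d\log n}$ with high probability.
\end{lemma}
\begin{proof}
We use Bernstein's inequality in the following form \citep[Theorem~1.4]{Tropp}. If $X_\ell$ are independent, centered, symmetric $k\times k$ matrices with $\|X_\ell\|\le1$ and $\|\sum_\ell\EE X_\ell^2\|\le d$, then
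\[
\mathrm{Prob}\Big(\Big\|\sum_\ell X_\ell\Big\|\ge t\Big)\le2k\exp\Big(-\frac{t^2}{2d+2t/3}\Big).
\]
The variances in each row of $Z$ add up to at most $d$. So the inequality applies to $Z$, with $k=n$ and one summand for each entry on or above the diagonal. It also applies to each entry of $Zg$, with $k=1$. For $t=2\sqrt{d\log n}\le2d$, the exponential is at most $n^{-6/5}$. The total probability of failure is at most $4n^{-1/5}$.
\end{proof}

\begin{lemma}\label{lem:sparse}
For every $\beta>0$ there is $a_0$ with the following property. If $p=a/n$ and $q=b/n$, with $a\ge a_0$ and $0\le b<a$ fixed, then with high probability $\SDP(\pm Z)\le(2+\beta)n\sqrt a$ for both signs.
\end{lemma}
\begin{proof}
Let $B$ be the centered adjacency matrix of an Erd\H{o}s--R\'enyi graph with edge probability $a/n$, and let $T=(2+\beta/2)n\sqrt a$. By Theorem~1 of \citet{MS}, for $a\ge a_0(\beta)$ there is $C=C(a)$ such that $\SDP(\pm B)\le T$ with probability at least $1-Ce^{-n/C}$. As $\SDP(\pm B)\le n^2$ always, it follows that $\EE(\SDP(\pm B)-T)_+\to0$.

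Build such a graph from $G$ by deleting the loops and inserting each missing edge between the communities independently with probability $\tau=(p-q)/(1-q)$. Let $R=Z-\EE[B\mid G]$. Its entries are $Z_{jj}$ on the diagonal, $\tau Z_{jk}$ between the communities, and zero elsewhere. Thus $\EE\sum_{j,k}|R_{jk}|\le2np+n^2q\tau=O(1)$. The function $\SDP$ is convex, and its feasible matrices have entries in $[-1,1]$. By Jensen's inequality,
\[
\SDP(\pm Z)\le T+\EE\big[(\SDP(\pm B)-T)_+\mid G\big]+\sum_{j,k}|R_{jk}|.
\]
The last two terms are nonnegative and have bounded expectation. By Markov's inequality, their sum is at most $\frac\beta2n\sqrt a$ with high probability.
\end{proof}

\subsection{Higher rank}\label{app:rank}

Nothing above depends on this subsection. The following is Theorem~2.1 of \citet{McRae}, stated for $z=\1$. The case $\Lambda=I$ is due to \citet{REW}. The proof of Lemma~\ref{lem:square} carries over once complex multiplication is replaced by the traceless symmetric product.

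\begin{theorem}
Suppose that $L=\diag(A\1)-A\succeq0$. Let $\Lambda$ be a positive definite diagonal matrix, and let $\mu_2$ and $\mu_n$ be the second smallest and the largest eigenvalues of $\Lambda^{-1/2}L\Lambda^{-1/2}$. If $r\ge2$ and $\mu_n<r\mu_2$, then every second-order critical point of~\eqref{eq:P}, posed over $Q\in\RR^{n\times r}$, has equal rows.
\end{theorem}
\begin{proof}
For a family $v=(v_j)$ in a Euclidean space, put $\En(v)=\sum_{j,k}L_{jk}\langle v_j,v_k\rangle\ge0$. Let $q_j\in\RR^r$ be the rows of $Q$. Second-order criticality means that there are real multipliers $\nu_j$ such that
\[
\sum_kL_{jk}q_k=\nu_jq_j,\qquad\text{and}\qquad\En(v)\ge\sum_j\nu_j\|v_j\|_2^2\ \text{ whenever each }v_j\perp q_j.
\]
The first condition gives $\sum_j\nu_j=\En(q)$ and $\sum_j\nu_jq_j=0$.

Define $x\star y=\frac12(xy^T+yx^T)-\frac1r\langle x,y\rangle I_r$. For a unit vector $x$, in the Frobenius inner product,
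\[
\langle x\star x,x\star y\rangle=\big(1-\tfrac1r\big)\langle x,y\rangle,\qquad
\|x\star y\|_F^2=\tfrac12\|y\|_2^2+\big(\tfrac12-\tfrac1r\big)\langle x,y\rangle^2\le\big(1-\tfrac1r\big)\|y\|_2^2.
\]
Take for $v_j$ the $\ell$th column of $I_r-q_jq_j^T$, and sum the second-order condition over $\ell$. Since $\En$ ignores constants, this gives $\En(q\star q)\ge(r-1)\En(q)$. For any $m\in\RR^r$, the first-order condition gives
\[
\sum_{j,k}L_{jk}\langle q_j\star q_j,\,q_k\star m\rangle=\big(1-\tfrac1r\big)\sum_j\nu_j\langle q_j,m\rangle=0.
\]
With $w_j=q_j-m$, it follows that $\En(q\star w)=\En(q\star q)+\En(q\star m)\ge(r-1)\En(w)$.

Choose $m$ so that $\sum_j\Lambda_{jj}w_j=0$, and put $V=\sum_j\Lambda_{jj}\|w_j\|_2^2$. Then
\[
(r-1)\mu_2V\ \le\ (r-1)\En(w)\ \le\ \En(q\star w)\ \le\ \big(1-\tfrac1r\big)\mu_nV.
\]
Since $\mu_n<r\mu_2$, this forces $V=0$.
\end{proof}

\end{document}
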